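# How many observations are needed to compute the central tail-index subspace in high dimension?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a heavy-tailed response whose conditional tail-index is $g(B_0^\top x)$, with $B_0\in\mathbb R^{p\times q}$, and whose slowly varying part may depend on all $p$ covariates. We study the estimation of $\mathrm{span}(B_0)$ as $p\to\infty$, with $q$ known and $g$ fixed but unknown, under a uniform first-order tail condition. For well-conditioned log-concave covariates with a bounded Poincaré constant, an exhaustive search is consistent when $n/p\to\infty$. If $g$ has $m$ well-separated global maximizers, a polynomial-time estimator is consistent with $p^m$ observations, up to logarithmic factors. For standard Gaussian covariates, we attach to every uniformly continuous link an exponent $k_\star$, determined by the location of its maxima on affine subspaces. The same estimator succeeds with $p^{\max(1,k_\star/2)}$ observations, up to logarithmic factors. In the worst case over the slowly varying part, no statistical query algorithm with polynomially many queries can lower this power. Arbitrarily large powers occur even for exact Pareto tails with a bounded scale.

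**Keywords—** Tail-index, dimension reduction, high dimension, statistical queries, quadrature

## 1 Introduction

Let $Y$ be a positive response and $X$ a covariate in $\mathbb R^p$. Gardes and Podgorny [12] introduced the model
$$\mathbb P(Y>y\mid X=x)=y^{-1/g(B_0^\top x)}\mathcal L(y,x),$$
where $\mathcal L(\cdot,x)$ is slowly varying. The smallest possible $\mathrm{span}(B_0)$ is the central tail-index (CTI) subspace. Only the tail-index is reduced, and $\mathcal L$ may involve every coordinate of $x$. This distinguishes the model from those of Gardes [11], Aghbalou et al. [1] and Chen and Zeng [3], which seek a projection carrying all the information on the tail.

It is shown in [12] that the tail-index of $Y$ given a projection of $X$ is the maximum of the tail-index over the corresponding fibre. Minimizing the average of these maxima gives an estimator that is consistent for fixed $p$, and it is computed with a heuristic optimizer. Since the purpose of the model is to handle many covariates, two questions arise. How must $n$ grow with $p$? Does the answer change if the estimator has to be computed in polynomial time?

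To our knowledge, neither question has been answered. The rates of Yoshida [19] concern a single index and fixed $p$. The high-dimensional theory of Sasaki et al. [16] requires a known link and a sparse coefficient.

Outside extreme value theory, the closest results are those of Damian et al. [5, 6]. They characterize the sample size needed by efficient algorithms in Gaussian index models through a *generative exponent*; see also Latourelle-Vigeant and Misiakiewicz [14]. There, the whole conditional distribution depends on the index alone. Diakonikolas et al. [7, 8] allow corrupted responses and control a prediction error. This does not identify a tail-index, which can be changed on an event of arbitrarily small probability.

We show that a sample size essentially linear in $p$ is statistically sufficient, while the sample size needed for efficient computation is governed by the *positions* of the fibre maxima. Roughly speaking, if these points support a positive quadrature rule that is exact up to degree $k-1$, then $\mathcal L$ can hide the subspace from all moments of order less than $k$, at all thresholds simultaneously. Otherwise no choice of $\mathcal L$ can hide it. For Gaussian covariates, this yields a polynomial-time upper bound and a statistical query lower bound with the same power of $p$, for every link in our class. An upper bound in terms of the number of maximizers also holds for other unknown designs, including the uniform distribution on a cube.

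Several tools are borrowed. Conditioning repeatedly on directions already found is used in [5, 7], and a second-order spectral statistic in [5]. The cumulant formula is due to Good [13]. Low-rank estimates of moment tensors under a Poincaré inequality appear in Li and Liu [15]. The passage from moment matching to query lower bounds follows Feldman et al. [10] and Diakonikolas et al. [9], who also use Gaussian quadrature.

Section 2 presents the framework and the exponent. The estimators are studied in Section 3 and the lower bounds in Section 4. Proofs are postponed to Section 5.

## 2 The peak exponent

### 2.1 Framework

We consider a sequence of distributions of $(X,Y)$ indexed by $p\to\infty$, and observe $n=n_p$ independent copies. The integer $q$, the functions $g$ and $\varrho$ and the constant $K$ below do not depend on $p$. Only $q$ is known. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and set $T=\ln Y$ and $a=1/g$.

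**(M)** For some $B_0\in\mathbb R^{p\times q}$ with $B_0^\top B_0=I_q$,
$$\mathbb P(Y>y\mid X=x)=y^{-a(B_0^\top x)}\mathcal L(y,x),\qquad \sup_x|\ln\mathcal L(e^t,x)|\le t\varrho(t)\quad(t\ge1),$$
where $\varrho$ is bounded and $\varrho(t)\to0$ as $t\to\infty$.

No regularity in $x$ and no second-order condition is imposed on $\mathcal L$. The bound holds in particular when $\mathcal L(y,x)$ converges, uniformly in $x$ and $p$, to a scale bounded away from zero and infinity. This is the condition used in [12].

**(A.1)** The vector $X$ is centered and log-concave, with $\mathrm{Cov}(X)\succeq K^{-1}I_p$ and $\mathrm{Var}f(X)\le K\,\mathbb E|\nabla f(X)|^2$ for all locally Lipschitz $f$. Moreover, $B_0^\top X$ has a limiting distribution, whose support is denoted by $\mathcal Z$.

**(A.2)** The function $g:\mathbb R^q\to(0,\infty)$ is uniformly continuous and $0<\underline a\le a\le\bar a<\infty$. There is no $e\ne0$ such that $g$ is constant on every segment of $\mathcal Z$ parallel to $e$.

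The last requirement says that $\mathcal S_0=\mathrm{span}(B_0)$ is minimal. The distance between two $q$-dimensional subspaces is $\mathrm{dist}(\mathcal S,\mathcal S')=\|\Pi_{\mathcal S}-\Pi_{\mathcal S'}\|$, where $\Pi$ denotes the orthogonal projection. We use one or the other of the following conditions.

**(P$_m$)** The supremum of $g$ over $\mathcal Z$ is attained at exactly $m$ points, called the peaks. The supremum over the points of $\mathcal Z$ outside any neighborhood of the peaks is strictly smaller.

**(G)** The vector $X$ is standard Gaussian. In this case (A.1) holds with $\mathcal Z=\mathbb R^q$.

### 2.2 Main definitions

Let $\Sigma\ne0$ be a symmetric matrix with $0\preceq\Sigma\preceq I_q$. Let $N_\Sigma$ be a centered Gaussian vector with covariance $\Sigma$, taking its values in $E_\Sigma=\mathrm{range}(\Sigma)$. A polynomial $P$ on $E_\Sigma$ is *centered* if $\mathbb EP(N_\Sigma)=0$.

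**Definition 1.** *For a bounded continuous function $h$ on $E_\Sigma$, let $d_\Sigma(h)$ be the smallest degree of a nonzero centered polynomial that is nonnegative on $\{h>\sup h-\varepsilon\}$ for some $\varepsilon>0$. If there is no such polynomial, $d_\Sigma(h)=\infty$.*

**Definition 2.** *Let $\mathcal G_\Sigma$ be the closure, for uniform convergence on compact sets, of the family of functions $u\in E_\Sigma\mapsto g(\mu+u)$ with $\mu\in\mathrm{range}(I_q-\Sigma)$. The peak exponent of $g$ is*
$$k_\star=\sup_{\Sigma}\ \min_{h\in\mathcal G_\Sigma}d_\Sigma(h)\in\{1,2,\dots,\infty\}.$$

The matrix $\Sigma$ represents the part of the index that has not yet been found. When it is a projection, the sets $\mu+E_\Sigma$ are the fibres considered in [12]. The minimum selects the most informative fibre and the supremum the most difficult stage of the search.

### 2.3 Examples

**Proposition 1.** *Let $q=1$ and $\mathcal Z=\mathbb R$.*

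*i) Under (P$_m$), $k_\star=d_1(g)\le2m$. Equality holds if the peaks are the zeros of the Hermite polynomial $\mathrm{He}_m$.*

*ii) If $g(z)=0.1+0.9|\cos 2z|$, then $k_\star=8$.*

The second link is that of Model 3 in [12], considered here on the whole line.

## 3 Estimation of the CTI subspace

### 3.1 General procedure

Let $\ell=\ell_p\to\infty$ be an integer and $\theta=e^{-\ell^2}$. Partition $[-\ell,\ell)^q$ into a family $\mathcal C$ of half-open cubes of side $1/\ell$. For $M\in\mathbb R^{p\times q}$, $C\in\mathcal C$ and $t\in\{-\infty,1,\dots,\ell\}$, let
$$\mathcal A(M,C,t)=\{M^\top X\in C,\ T>t\}.$$
Given an empirical measure $\widehat{\mathbb P}$, define
$$\widehat\psi_M(x)=\frac1\ell\sum_{C\in\mathcal C}\mathbb I_C(M^\top x)\ln\frac{\widehat{\mathbb P}(\mathcal A(M,C,-\infty))+\theta}{\widehat{\mathbb P}(\mathcal A(M,C,\ell))+\theta},\qquad\widehat\Psi(M)=\int\widehat\psi_M\,d\widehat{\mathbb P}.$$
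This is a version, at a finite threshold and for the reciprocal of the tail-index, of the criterion in [12].

Let $\widehat M$ maximize $\widehat\Psi$ over a set of candidates, and let $\widehat{\mathcal S}$ be a $q$-dimensional subspace containing its columns. We call the procedure *consistent* if
$$\mathrm{dist}(\widehat{\mathcal S},\mathcal S_0)\xrightarrow{\mathbb P}0\quad\text{and}\quad\int|\widehat\psi_{\widehat M}(x)-a(B_0^\top x)|\,\mathbb P_X(dx)\xrightarrow{\mathbb P}0.$$
It then recovers both the subspace and the tail-index.

**Theorem 1.** *Assume (M), (A.1), (A.2) and $n/p\to\infty$. If $\ell\to\infty$ with $\theta^4n/p\to\infty$, then maximization over all of $\mathbb R^{p\times q}$ is consistent.*

### 3.2 A short list of candidates

Fix an integer $k\ge2$ and let $\ell\to\infty$ with $\ell^3\le\ln\ln\ln p$. Set $\delta=\theta^{k+2}$ and $J=\lceil q/\delta^2\rceil+1$. Discard observations if necessary so that $n\le p^k$. Split the sample into $J+1$ blocks of size $n'=\lfloor n/(J+1)\rfloor$, and put $\nu=\lfloor\theta n'/(8k)\rfloor$.

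For an event $\mathcal A$ and $j\le k$, let
$$\Delta_j(\mathcal A)=\kappa_j(X\mid\mathcal A)-\kappa_j(X)$$
be the difference of the cumulant tensors of order $j$, written as a $p\times p^{j-1}$ matrix. We estimate $\Delta_j\Delta_j^\top$ from one block as follows.

Take the first $2k\nu$ observations satisfying $\mathcal A$ in the first half of the block. If there are fewer, skip $\mathcal A$. Take also $2k\nu$ observations from the second half, without selection. From a group of $j$ selected covariates, form
$$W=\sum_{l=1}^j\omega^lX^{(l)},\qquad\omega=e^{2\pi\mathrm i/j},$$
and form $\widetilde W$ in the same way from $j$ unselected ones. Put $G=(W^{\otimes j}-\widetilde W^{\otimes j})/j$. Disjoint groups give two independent averages $\bar G$ and $\bar G'$, each of $\nu$ copies of $G$. Let $\widehat A_j(\mathcal A)$ be the symmetric part of $\mathrm{Re}(\bar G\bar G'^\top)$.

**Definition 3.** *Start with $\mathcal M_0=\{0\}$. For $i=1,\dots,J$, use block $i$ to compute $\widehat A_j(\mathcal A(M,C,t))$ for all $M\in\mathcal M_{i-1}$, all $j\le k$ and all events that are not skipped. Let $\mathcal M_i$ consist of the matrices obtained by adding $\pm\delta v$ to one column of $M$, where $v$ is one of the $\lceil1/\delta\rceil$ leading unit eigenvectors of one of the matrices computed for $M$. The estimator of order $k$ maximizes $\widehat\Psi$, computed on the last block, over $\mathcal M_0\cup\dots\cup\mathcal M_J$.*

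For large $p$, each matrix produces at most $\delta^{-2}$ others. The list therefore has at most $\delta^{-2(J+1)}=\exp(e^{O(\ell^2)})\le\ln p$ elements. No tensor needs to be stored, since $W^{\otimes j}(W'^{\otimes j})^\top=(W^\top W')^{j-1}WW'^\top$. For $n\ge p$, the cost is $O(n^2p\ln p)$ arithmetic operations and $O(\ln p)$ spectral decompositions of $p\times p$ matrices.

### 3.3 Main result

**Theorem 2.** *Assume (M), (A.1), (A.2), and one of the following:*

*i) condition (P$_m$) holds and $k\ge2m$;*

*ii) condition (G) holds and $k\ge\max(2,k_\star)$.*

*There is a constant $C_k$, depending only on $k$, such that the estimator of order $k$ is consistent whenever $n\ge p^{k/2}(\ln p)^{C_k}$.*

Apart from the choice of $k$, the estimator uses no knowledge of $g$, $\mathcal L$, $\varrho$ or the distribution of $X$. Any fixed order that the sample size allows may be used, so $k_\star$ need not be known exactly.

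## 4 Lower bounds

We use the statistical query model of Feldman et al. [10]. An algorithm, possibly randomized, adaptively chooses functions $\phi(x,y)\in[0,1]$. With sample size parameter $n$, it receives for each of them a number whose distance to $\bar\phi=\mathbb E\phi(X,Y)$ is at most
$$\max\Big\{1/n,\ \sqrt{\bar\phi(1-\bar\phi)/n}\Big\}.$$

**Definition 4.** *A class of models is $k$-hard if, for every $\eta>0$, there is $c>0$ with the following property. For every algorithm making at most $\exp(p^c)$ queries with $n\le p^{k/2-\eta}$, there are models in the class and admissible answers for which $\mathbb P(\mathrm{dist}(\widehat{\mathcal S},\mathcal S_0)\ge c)\to1$.*

**Theorem 3.** *Assume (G) and fix any link $g$ satisfying (A.2).*

*i) There is $c>0$ such that no estimator of $\mathcal S_0$ is consistent uniformly in $B_0$ when $n\le cp$, even if $\mathcal L(y,x)=1$ for $y\ge1$.*

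*ii) For every integer $k$ with $3\le k\le k_\star$, there is a function $\varrho$ such that the class of models (M) with link $g$ is $k$-hard. This remains true if $\mathcal L(\cdot,x)$ is required to be slowly varying uniformly in $x$ and $p$.*

Theorems 2 and 3 give the same power $p^{\max(1,k_\star/2)}$. If $k_\star=\infty$, no fixed power suffices for statistical query algorithms over all choices of $\varrho$. By Proposition 1, the power $p^m$ in Theorem 2 i) cannot be lowered in general by such algorithms. The cosine link requires $p^4$, although Theorem 1 needs only $n/p\to\infty$.

The next result shows that a bounded scale is enough to create a gap.

**Proposition 2.** *Assume (G), and let $q=1$ and $k\ge3$. There are a smooth link $g$ satisfying (A.2) and a function $c(\cdot)$, bounded away from zero and infinity, such that:*

*i) if $\mathcal L(y,x)=1$ for $y\ge1$, the line spanned by $\sum_iX_i\mathbb I\{Y_i>e\}$ is consistent for $\mathcal S_0$ when $n/p\to\infty$;*

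*ii) the class of models with $\mathcal L(y,x)=c(B_0^\top x)$ for $y\ge1$ is $k$-hard.*

## Conclusion

The CTI model removes the statistical curse of dimensionality under a first-order tail condition alone. The sample size needed for efficient computation depends on where the tail-index is largest.

Three limitations should be kept in mind. The upper bounds give consistency without a rate, and their very slowly growing tuning sequence is not meant for practical use. The exponent is shown to be sharp only for Gaussian covariates. Finally, the computational lower bound concerns statistical query algorithms and not all polynomial-time algorithms, while our estimator works directly with the sample.

## 5 Proofs

Constants $c,C>0$ do not depend on $p$, which is always taken large enough. We use two standard facts on log-concave distributions. They are preserved by linear maps and weak limits, and have a density when their covariance is nonsingular. Weak convergence of log-concave densities to a density implies convergence in total variation [4, Proposition 2].

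### 5.1 Preliminary results

**Lemma 1.** *In the setting of Section 3.2, assume (A.1), $\nu\ge p$ and $\mathbb P(\mathcal A)\ge\theta/4$. For $j\le k$, write $\Delta=\Delta_j(\mathcal A)$. Then $\|\Delta\|_F^2\le C\theta^{-k}$ and, given that $\mathcal A$ is not skipped,*
$$\mathbb E\|\widehat A_j(\mathcal A)-\Delta\Delta^\top\|^2\le(\ln p)^{C'_k}\big(p/\nu+p^k/\nu^2\big),$$
*where $C'_k$ depends only on $k$.*

**Proof –** Given that $\mathcal A$ is not skipped, the selected covariates are independent with the law of $X$ given $\mathcal A$. The sum $\sum_{l\le j}\omega^{li}$ equals $0$ for $1\le i<j$ and $j$ for $i=j$. Additivity of cumulants gives
$$\mathbb E\widetilde W^{\otimes i}=0\quad(1\le i<j),\qquad\mathbb E\widetilde W^{\otimes j}=j\kappa_j(X).$$
The same argument applies to $W$, so $\mathbb EG=\Delta$.

The Poincaré inequality holds with the same constant for $j$ independent copies of $X$. Applied to $|f|^{r/2}$, with Hölder's inequality, it gives $\|f\|_{L^r}^2\le\|f\|_{L^{r/2}}^2+(Kr^2/4)\|\nabla f\|_{L^r}^2$. Iteration yields, for $r=2,4,8,\dots$,
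$$\|f-\mathbb Ef\|_{L^r}\le Cr\|\nabla f\|_{L^r}.\tag{1}$$
Take $f=\langle D,\widetilde W^{\otimes i}\rangle$, where $D$ is a symmetric tensor with slices $D_1,\dots,D_p$. Then $|\nabla f|^2=ji^2\sum_b|\langle D_b,\widetilde W^{\otimes(i-1)}\rangle|^2$. By (1), Minkowski's inequality and induction on $i\le j$,
$$\|\langle D,\widetilde W^{\otimes j}-j\kappa_j(X)\rangle\|_{L^r}\le Cr^j\|D\|_F.$$
Replacing $\widetilde W$ by $W$ multiplies this bound by at most $(4/\theta)^{j/2}$, because the selected group has density at most $(4/\theta)^j$ with respect to an unselected one. Subtracting, and symmetrizing $D$ if necessary, we get for every tensor $D$
$$\|\langle D,G\rangle\|_{L^r}\le C\theta^{-k/2}r^k\|D\|_F.\tag{2}$$
This proves the bound on $\|\Delta\|_F$, and (2) also holds for $G-\Delta$.

Let $\lesssim$ hide a power of $\ln p$ depending only on $k$. For a linear map $\Lambda$ on tensors, (2) with $r$ of order $\ln\nu$ and Minkowski's inequality give
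$$\mathbb E\max_{i\le\nu}\|\Lambda(G_i-\Delta)\|_F^2\lesssim\|\Lambda\|_F^2.$$
By [17, Theorem I], a sum $S=\sum S_i$ of independent centered complex $d_1\times d_2$ matrices satisfies
$$\mathbb E\|S\|^2\le C\ln^2(d_1+d_2)\Big(\|\mathbb ESS^*\|+\|\mathbb ES^*S\|+\mathbb E\max_i\|S_i\|^2\Big).$$
Apply this to $\bar G-\Delta$, and to $(\bar G-\Delta)H^\top$ for a fixed $p\times p^{j-1}$ matrix $H$. The variance terms are bounded by (2) with $r=2$. Since $\nu\ge p$, $k\ge2$ and $\|H\|_F^2\le p\|H\|^2$,
$$\mathbb E\|\bar G-\Delta\|^2\lesssim\frac{p^{j-1}+p}\nu+\frac{p^j}{\nu^2}\lesssim\frac{p^{k-1}}\nu,$$
$$\mathbb E\|(\bar G-\Delta)H^\top\|^2\lesssim\frac{\|H\|_F^2+p\|H\|^2}\nu+\frac{p\|H\|_F^2}{\nu^2}\lesssim\frac p\nu\|H\|^2.$$
To conclude, write $\bar G\bar G'^\top-\Delta\Delta^\top=(\bar G-\Delta)\bar G'^\top+\Delta(\bar G'-\Delta)^\top$ and use the independence of $\bar G$ and $\bar G'$. ■

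Call $M$ *balanced* if $\|B_0-M\|_F^2\le q$ and
$$|\Delta_j(\mathcal A)^\top w|^2\le4q\theta$$
for every column $w$ of $B_0-M$, every $j\le k$ and every event $\mathcal A=\mathcal A(M,C,t)$ of probability at least $\theta$.

**Lemma 2.** *Under (A.1), if $n\ge p^{k/2}(\ln p)^{C_k}$ with $C_k$ large enough, the list of Definition 3 contains a balanced matrix with probability tending to one.*

**Proof –** Each block is independent of the matrices examined with it, and at most $\ln p$ pairs $(\mathcal A,j)$ are examined in total. Also $\nu\ge n/\ln^2p$ and $1/\theta\le\ln p$. By Chernoff's inequality, Lemma 1 and Markov's inequality, the following holds with probability tending to one. No examined event of probability at least $\theta$ is skipped, all those of probability below $\theta/4$ are skipped, and $\|\widehat A_j-\Delta_j\Delta_j^\top\|\le\theta$ for all the events retained.

The largest eigenvalue of $\widehat A_j$ is then at most $C\theta^{-k}$. By Weyl's inequality, the eigenvalues after the first $\lceil1/\delta\rceil$ are at most $\delta\|\Delta_j\|_F^2+\theta\le2\theta$.

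Start from $M=0$, for which $\|B_0-M\|_F^2=q$. Suppose that $|v^\top w|>\delta$ for some eigenvector $v$ used at $M$ and some column $w$ of $B_0-M$. One of the matrices produced by $M$ then decreases $\|B_0-M\|_F^2$ by $2\delta|v^\top w|-\delta^2>\delta^2$, and we move to it. This cannot happen $J$ times. At the matrix where it stops,
$$|\Delta_j^\top w|^2\le w^\top\widehat A_jw+q\theta\le C\theta^{-k}\lceil1/\delta\rceil\delta^2+3q\theta\le4q\theta.\qquad■$$

Let $M$ be balanced and $N_p=(B_0-M)^\top X$. By (1), all the moments of $N_p$ are bounded uniformly in $p$. Conditioning on an event $\mathcal A(M,C,t)$ of probability at least $\theta$ changes its cumulants of order at most $k$ by $O(\sqrt\theta)$. Hence, for these events and every polynomial $P$ of degree at most $k$,
$$|\mathbb E[P(N_p)\mid\mathcal A(M,C,t)]-\mathbb EP(N_p)|\le C_P\sqrt\theta.\tag{3}$$

**Lemma 3.** *Under the assumptions of Theorem 2, $\mathbb E|N_p|^2\to0$ along every sequence of balanced matrices.*

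**Proof –** Put $U_p=M^\top X$. Every subsequence has a further subsequence along which $(U_p,N_p,(\mathbb I\{T>t\})_{t=1,2,\dots})$ converges in distribution, say to $(U,N,(I_t))$. Set $I_{-\infty}=1$ and $Z=U+N$. By uniform integrability, it suffices to prove that $N=0$.

Fix $t$, a polynomial $P$ of degree at most $k$ and a continuous function $\phi$ with compact support. In $\mathbb E[\phi(U_p)(P(N_p)-\mathbb EP(N_p))\mathbb I\{T>t\}]$, replacing $\phi$ by a constant on each cube costs $o(1)$. By (3), the events of probability at least $\theta$ contribute $O(\sqrt\theta)$. By the Cauchy–Schwarz inequality, the others contribute $O((\theta\,\mathrm{card}\,\mathcal C)^{1/2})=o(1)$. Therefore
$$\mathbb E[(P(N)-\mathbb EP(N))I_t\mid U]=0\quad\text{almost surely}.\tag{4}$$
Testing the bounds in (M) against nonnegative bounded continuous functions of $(U_p,N_p)$ also gives, for $t\ge1$,
$$e^{-t(a(Z)+\varrho(t))}\le\mathbb E[I_t\mid U,N]\le e^{-t(a(Z)-\varrho(t))}.\tag{5}$$
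Assume from now on that $N$ is not almost surely zero.

*Case i).* For some unit vector $e$, the log-concave variable $e^\top N$ has a density. Thus $\mathbb EQ(e^\top N)^2\ge c_0>0$ for all monic polynomials $Q$ of degree $m$.

Let $z_1,\dots,z_m$ be the peaks, $a_*=\min_{\mathcal Z}a$ and $\tau\in(0,1)$. Choose $\varepsilon>0$ such that $a\ge a_*+3\varepsilon$ at the points of $\mathcal Z$ farther than $\tau$ from the peaks. Since $\mathbb P(a(Z)<a_*+\varepsilon)>0$, there is $\mu$ such that
$$\mathbb P(|U-\mu|<\tau,\ a(Z)<a_*+\varepsilon)>0.$$
By (5), the event $\mathcal E_t=\{|U-\mu|<\tau,\ I_t=1\}$ has probability at least $ce^{-t(a_*+\varepsilon+\varrho(t))}$, with $c$ independent of $t$.

Take $Q(s)=\prod_i(s-e^\top(z_i-\mu))$. If $|U-\mu|<\tau$ and $Z$ is within $\tau$ of a peak, then $Q(e^\top N)^2\le C_0\tau^2$, where $C_0$ depends only on the peaks. By (4) and (5),
$$c_0\le\mathbb E[Q(e^\top N)^2\mid\mathcal E_t]\le C_0\tau^2+c^{-1}e^{-2t(\varepsilon-\varrho(t))}\,\mathbb EQ(e^\top N)^2.$$
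Letting $t\to\infty$ and then $\tau\to0$ gives a contradiction.

*Case ii).* The pair $(U,N)$ is Gaussian, and (4) with $t=-\infty$ gives $\mathbb E[N\mid U]=0$. Hence $N$ and $U$ are independent, with covariances $\Sigma\ne0$ and $I_q-\Sigma$.

Since $k\ge k_\star$, there are $h\in\mathcal G_\Sigma$, $\varepsilon>0$ and a nonzero centered polynomial $P$ of degree at most $k$ such that $P\ge0$ on $\{\alpha<\alpha_*+3\varepsilon\}$. Here $\alpha=1/h$ and $\alpha_*=\inf\alpha$. For a positive function $\beta$ on $E_\Sigma$, put
$$\Lambda_t(\beta)=\mathbb E\big[P^+(N)e^{-t(\beta(N)+\varrho(t))}-P^-(N)e^{-t(\beta(N)-\varrho(t))}\big].$$
We have
$$e^{t\alpha_*}\Lambda_t(\alpha)\ge e^{-t(\varepsilon+\varrho(t))}\,\mathbb E[P^+(N);\alpha(N)<\alpha_*+\varepsilon]-e^{-t(3\varepsilon-\varrho(t))}\,\mathbb EP^-(N).$$
The first expectation is positive, because $P$ cannot vanish on a nonempty open set. We can thus fix $t$ with $\Lambda_t(\alpha)>0$.

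By dominated convergence and the definition of $\mathcal G_\Sigma$, the function $\mu\mapsto\Lambda_t(a(\mu+\cdot))$ is continuous and is positive somewhere on $\mathrm{range}(I_q-\Sigma)$, which is the support of $U$. But (4) and (5) give
$$0=\mathbb E[P(N)I_t\mid U]\ge\Lambda_t(a(U+\cdot))\quad\text{almost surely},$$
a contradiction. ■

Let $\psi_M$ and $\Psi(M)$ be defined as in Section 3.1 with $\mathbb P$ in place of $\widehat{\mathbb P}$, and put $\Psi_0=\mathbb Ea(B_0^\top X)$. Note that $0\le\psi_M\le\bar a+\varrho(\ell)$.

**Lemma 4.** *Assume (M), (A.1) and (A.2). Let $M=M_p$ be deterministic matrices and $N_p=(B_0-M)^\top X$.*

*i) Suppose that $\mathbb E|N_p|^2\to0$, and that $\mathbb E[|N_p|^2\mid\mathcal A(M,C,\ell)]\to0$ uniformly over the events of probability at least $\theta$. Then $\Psi(M)\ge\Psi_0-o(1)$.*

*ii) If $\Psi(M)\ge\Psi_0-o(1)$, then $\mathbb E|\psi_M(X)-a(B_0^\top X)|\to0$. Moreover, $\mathrm{dist}(\mathcal S_p,\mathcal S_0)\to0$ for any $q$-dimensional subspaces $\mathcal S_p$ containing the columns of $M$.*

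**Proof –** i) With probability tending to one, $M^\top X$ falls in a cube $C$ with $\mathbb P(M^\top X\in C)\ge\sqrt\theta$. For such a cube, with center $z_C$, the event $\mathcal A=\mathcal A(M,C,\ell)$ has probability at least $\sqrt\theta\,e^{-\ell(\bar a+\varrho(\ell))}\ge\theta$. By Markov's inequality and the uniform continuity of $a$, there is $\tau_p\to0$ such that, uniformly in these cubes,
$$\mathbb P(\mathcal A)+\theta\le4\,\mathbb P(\mathcal A,|N_p|\le\tau_p)\le4\,\mathbb P(M^\top X\in C)\,e^{-\ell(a(z_C)-o(1))}.$$
Thus $\psi_M\ge a(z_C)-o(1)$ on these cubes, and $\Psi(M)\ge\mathbb Ea(M^\top X)-o(1)=\Psi_0-o(1)$.

ii) If $M^\top x\in C$, then $e^{\ell\psi_M(x)}\le1/\mathbb P(T>\ell\mid M^\top X\in C)$. Consequently $\mathbb E[e^{\ell\psi_M(X)}\mathbb P(T>\ell\mid X)]\le1$, and
$$\mathbb E\exp\{\ell(\psi_M(X)-a(B_0^\top X)-\varrho(\ell))\}\le1.$$
It follows that $\mathbb E(\psi_M(X)-a(B_0^\top X))^+\le\varrho(\ell)+1/\ell$. Hence
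$$\mathbb E|\psi_M(X)-a(B_0^\top X)|\le\Psi_0-\Psi(M)+2\varrho(\ell)+2/\ell\le o(1).$$

Suppose that $\mathrm{dist}(\mathcal S_p,\mathcal S_0)\ge c$ along a subsequence. There is then a unit vector $u_p\in\mathcal S_0+\mathcal S_p$, orthogonal to $\mathcal S_p$, with $|B_0^\top u_p|\ge c$. Complete $B_0$ into an orthonormal $p\times2q$ matrix $O_p$ whose span contains $\mathcal S_p$. Then $\psi_M(X)=f_p(O_p^\top X)$, where the $f_p$ are uniformly bounded and $f_p$ is invariant under translation along $O_p^\top u_p$.

Along a further subsequence, $B_0^\top u_p\to e\ne0$, and the law of $O_p^\top X$ converges in total variation to a log-concave law with a density. This density is bounded below on each closed ball in the interior of its support. On such a ball, $\int|f_p(z,z')-a(z)|\,dz\,dz'\to0$. The invariance of $f_p$ and the continuity of $a$ give $a(z+se)=a(z)$ on the concentric ball of half the radius, for all small $s$.

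The interior of the support projects onto the interior of $\mathcal Z$. By convexity and continuity, $a$ is constant on the segments of $\mathcal Z$ parallel to $e$. This contradicts (A.2). ■

We turn to the lower bounds. Fix $\Sigma$ as in Section 2.2 and write $N=N_\Sigma$. Consider distributions of $T$ on $[0,\infty)$ with survival functions $S(t\mid\mu,u)$, where $\mu\in\mathrm{range}(I_q-\Sigma)$ and $u\in E_\Sigma$.

Split the Gaussian vector $X$ as $(X',X'')\in\mathbb R^q\times\mathbb R^{p-q}$. For an orthonormal $(p-q)\times q$ matrix $V$, let $\mathbb P_V$ be the model in which
$$\mathbb P_V(T>t\mid X)=S\big(t\mid(I_q-\Sigma)^{1/2}X',\ \Sigma^{1/2}V^\top X''\big),\qquad B_V=\begin{pmatrix}(I_q-\Sigma)^{1/2}\\V\Sigma^{1/2}\end{pmatrix}.$$
The matrix $B_V$ is orthonormal, and $B_V^\top X$ is the sum of the two conditioning arguments. Let $\mathbb P_0$ be obtained by replacing $S(t\mid\mu,u)$ with $\mathbb ES(t\mid\mu,N)$. Put $R_V=d\mathbb P_V/d\mathbb P_0$ and $\chi^2=\mathbb E_0(R_V-1)^2$, which depends neither on $V$ nor on $p$. We need the following property:
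$$\chi^2<\infty\quad\text{and}\quad\mathbb E[P(N)S(t\mid\mu,N)]=0\ \text{ for all }t,\mu\text{ and all centered }P\text{ of degree}<k.\tag{6}$$

**Lemma 5.** *Assume (A.2) and $3\le k\le k_\star$. There are a matrix $\Sigma$, positive numbers $c_1,c_2,\dots$ and survival functions satisfying (6) of the form*
$$S(t\mid\mu,u)=e^{-ta(\mu+u)}\int e^{-ts}\lambda_{\mu,u}(ds),\qquad t\ge0.$$
*Each $\lambda_{\mu,u}$ is a positive measure on $(0,\bar a+1]$, of mass at most $1/2$, giving mass at least $c_i$ to the point $1/i$ for every $i$.*

**Proof –** Choose $\Sigma$ such that $d_\Sigma(h)\ge k$ for all $h\in\mathcal G_\Sigma$. The set $\mathcal H=\{1/h:h\in\mathcal G_\Sigma\}$ is compact by the Arzelà–Ascoli theorem. For $\alpha\in\mathcal H$, put $\alpha_*=\inf\alpha$ and $O_i(\alpha)=\{\alpha<\alpha_*+1/i\}$.

Since $k\ge3$, the centered polynomial $u^\top\Sigma^{-1}u-\mathrm{rank}\,\Sigma$ on $E_\Sigma$ is negative somewhere on each $O_i(\alpha)$. Thus $\alpha_*$ is the minimum of $\alpha$ over a fixed compact ellipsoid. In particular, $\alpha\mapsto\alpha_*$ is continuous on $\mathcal H$.

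Let $\mathbf P=(P_1,\dots,P_d)$ be a basis of the centered polynomials of degree less than $k$. Consider the convex cone
$$\{\mathbb E[\mathbf P(N)\phi(N)]:\ \phi\ge0\text{ continuous with compact support in }O_i(\alpha)\}.$$
It equals $\mathbb R^d$. Otherwise it would lie in a closed half-space, and a nonzero combination of the $P_b$ would be nonnegative on $O_i(\alpha)$. We can therefore choose such functions $\phi_b^\pm$ with $\mathbb E[\mathbf P(N)\phi_b^\pm(N)]=\pm e_b$, where $(e_b)$ is the canonical basis. The kernel
$$\Gamma_i(u,u')=\sum_b\big[P_b^+(u')\phi_b^-(u)+P_b^-(u')\phi_b^+(u)\big]$$
is nonnegative, vanishes for $u\notin O_i(\alpha)$, and satisfies
$$\mathbb E[\mathbf P(N)\Gamma_i(N,u')]=-\mathbf P(u').\tag{7}$$
The same kernel is valid on a neighborhood of $\alpha$ in $\mathcal H$, because the supports are compact and $\alpha_*$ is continuous. For each $i$, finitely many kernels thus suffice. We select one measurably for each $\alpha$, and $\mathbb E\Gamma_i(u,N)\le K_i$ for a constant $K_i$ independent of $\alpha$ and $u$.

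Let $c_i=2^{-i-1}/(1+K_i)$. For $\alpha=a(\mu+\cdot)$, define
$$S(t\mid\mu,u)=\sum_{i\ge1}c_ie^{-t/i}\Big(e^{-t\alpha(u)}+\mathbb E\big[e^{-t\alpha(N)}\Gamma_i(u,N)\big]\Big),$$
and put the remaining mass at $T=0$. The moment condition in (6) follows from (7). If $\Gamma_i(u,u')\ne0$, then $\alpha(u')+1/i\ge\alpha_*+1/i>\alpha(u)$. This gives the stated representation.

It remains to bound $\chi^2$. The function $\Phi(t)=\sum_ic_ie^{-t/i}$ satisfies $\ln\Phi(t)=o(t)$. The density $f$ of $T$ on $(0,\infty)$ satisfies
$$\underline a\,\Phi(t)e^{-t\alpha(u)}\le f(t\mid\mu,u)\le Ce^{-t\alpha_*}.$$
Since $a$ is uniformly continuous and $\alpha_*$ is attained in a fixed compact set, $\mathbb P(\alpha(N)<\alpha_*+\underline a/4)$ is bounded below uniformly in $\mu$. Hence $\mathbb Ef(t\mid\mu,N)\ge ce^{-t(\alpha_*+\underline a/2)}$ and $f^2/\mathbb Ef\le Ce^{-t\underline a/2}$. The atom at zero has mass in $[1/2,1]$. Therefore $\chi^2<\infty$. ■

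**Lemma 6.** *Under (6), the models $\mathbb P_V$, with targets $\mathrm{span}(B_V)$, form a $k$-hard class.*

**Proof –** Under $\mathbb P_0$, the vector $X''$ is independent of $(X',T)$. Given $(X',T)$, the variable $R_V-1$ is a function of $V^\top X''$ whose Hermite components of degree less than $k$ vanish, by (6). The cross-covariance of $V^\top X''$ and $V'^\top X''$ is $V^\top V'$, and it acts on the components of degree $j$ through its $j$th tensor power. Thus
$$|\mathbb E_0(R_V-1)(R_{V'}-1)|\le\chi^2\|V^\top V'\|^k.\tag{8}$$

For independent uniform frames, concentration on the sphere gives $\mathbb P(\|V^\top V'\|>\rho)\le Ce^{-cp\rho^2}$. If $\rho\le1/2$ and $p\rho^2\to\infty$, a union bound provides a family $\mathcal V$ of at least $e^{c'p\rho^2}$ frames with $\|V^\top V'\|\le\rho$ for distinct members. For these members,
$$\mathrm{dist}(\mathrm{span}B_V,\mathrm{span}B_{V'})\ge\|V\Sigma V^\top-V'\Sigma V'^\top\|\ge(1-\rho^2)\|\Sigma\|\ge\tfrac34\|\Sigma\|.\tag{9}$$
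We may assume $\eta<1$. Take $\rho=p^{-1/2+\eta/(2k)}$, so that $n\rho^k\to0$.

Consider a query $\phi$ and let $b=\mathbb E_0\phi$. Replacing $\phi$ by $1-\phi$ if necessary, assume $b\le1/2$. If $b=0$, the answer $b$ is exact for every $V$. Otherwise, suppose that $b$ is not an admissible answer under $\mathbb P_V$, and put $D_V=\mathbb E_V\phi-b$. Then $D_V^2\ge b/(8n)$. Indeed, either $|D_V|\ge b/2$ and we use $|D_V|>1/n$, or $\mathbb E_V\phi\in[b/2,3/4]$ and we use the other term of the tolerance.

If this happens for $s$ members of $\mathcal V$, the Cauchy–Schwarz inequality and (8) give
$$s\sqrt{b/(8n)}\le\mathbb E_0\Big[\phi\sum_V\mathrm{sign}(D_V)(R_V-1)\Big]\le\sqrt{b\chi^2(s+s^2\rho^k)},$$
where the sum runs over these members. Hence $s\le16n\chi^2$.

Let the oracle answer $\mathbb E_0\phi$ whenever this is admissible, and the true expectation otherwise. Fix the internal randomness of the algorithm. For all but $16n\chi^2e^{p^c}$ members of $\mathcal V$, it receives the same answers and returns the same subspace. By (9), that subspace is within $\|\Sigma\|/4$ of at most one target. For $c<\min(\eta/k,\|\Sigma\|/4)$, the probability of success averaged over $\mathcal V$ tends to zero. ■

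**Remark.** Inequality (8) also gives the low-degree testing bound studied by Brennan et al. [2]. Draw $V$ uniformly, and project the likelihood ratio of the sample onto sums of functions of at most $D$ observations. The squared norm of this projection is
$$1+\sum_{d=1}^D\binom nd\mathbb E_{V,V'}\big[\{\mathbb E_0(R_V-1)(R_{V'}-1)\}^d\big]\le1+\sum_{d=1}^D\big[Cn(d/p)^{k/2}\big]^d.$$
It tends to one when $n\le p^{k/2-\eta}$ and $D\le p^{\eta/k}$.

### 5.2 Proofs of main results

**Proof of Theorem 1 –** The events $\mathcal A(M,C,t)$ are intersections of at most $2q+1$ half-spaces of $\mathbb R^{p+1}$. They form a class of VC dimension $O(p)$, on which $\sup|\widehat{\mathbb P}-\mathbb P|=O_{\mathbb P}(\sqrt{p/n})=o_{\mathbb P}(\theta^2)$; see [18, Sections 2.6 and 2.14]. The function $s\mapsto\ln(s+\theta)$ is $\theta^{-1}$-Lipschitz on $[0,1]$, and $\theta\,\mathrm{card}\,\mathcal C\to0$. Hence
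$$\sup_{M,x}|\widehat\psi_M(x)-\psi_M(x)|+\sup_M|\widehat\Psi(M)-\Psi(M)|\xrightarrow{\mathbb P}0.\tag{10}$$
Lemma 4 i) with $M=B_0$ now gives $\Psi(\widehat M)\ge\Psi_0-o_{\mathbb P}(1)$. Lemma 4 ii) holds along every deterministic sequence, and therefore uniformly over $\{M:\Psi(M)\ge\Psi_0-\varepsilon_p\}$ for any $\varepsilon_p\to0$. Together with (10), this proves consistency. ■

**Proof of Theorem 2 –** By Lemma 3 and (3) with $P(u)=|u|^2$, every sequence of balanced matrices satisfies the hypotheses of Lemma 4 i). Thus $\Psi(M)\ge\Psi_0-o(1)$ uniformly over balanced matrices. By Lemma 2, the list contains one of them with probability tending to one. Since $\theta^4n'/p\to\infty$, (10) holds on the last block. We conclude as in the proof of Theorem 1. ■

**Proof of Theorem 3 –** i) Take $\Sigma=I_q$ and $\rho=1/2$ in the construction leading to (9). This gives $e^{cp}$ subspaces at mutual distance at least $3/4$. When $\mathcal L=1$, the conditional law of $T$ is exponential with a rate in $[\underline a,\bar a]$. Its Kullback–Leibler divergence from the standard exponential law is bounded. The mutual information between the sample and a uniformly chosen subspace is thus at most $Cn$, and Fano's inequality gives the result.

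ii) In the models of Lemma 5, $\mathcal L(e^t,x)=\int e^{-ts}\lambda_{\mu,u}(ds)$ lies in $[\Phi(t),1/2]$. Thus (M) holds with $\varrho(t)=-t^{-1}\ln\Phi(t)$. Moreover, for every $\varepsilon>0$,
$$|\partial_t\ln\mathcal L(e^t,x)|\le\varepsilon+(\bar a+1)e^{-\varepsilon t}/\Phi(t).$$
The last term tends to zero, so $\mathcal L$ is slowly varying uniformly in $x$ and $p$. Lemma 6 completes the proof. ■

**Proof of Proposition 1 –** i) If $\Sigma<1$, then $\mu$ ranges over $\mathbb R$. Choose it so that all the peaks of $g(\mu+\cdot)$ are positive. The polynomial $u$ then shows that the minimum in Definition 2 equals one. Hence $k_\star=d_1(g)$.

Let $Q$ be the monic polynomial of degree $m$ vanishing at the peaks. The centered polynomial $\mathbb EQ(N_1)^2-Q^2$ is positive near them, so $d_1(g)\le2m$.

Suppose that the peaks are the zeros of $\mathrm{He}_m$. Let $P$ be centered, of degree less than $2m$, and nonnegative near the peaks. The Gauss–Hermite rule is exact for $P$ and has positive weights, so $P$ vanishes at all the peaks. These $m$ zeros are at least double, and therefore $P=0$.

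ii) The maximizers form the lattice $d\mathbb Z$ with $d=\pi/2$. Consider the interpolatory rule for the standard Gaussian law on $\{0,\pm d,\pm2d,\pm3d\}$. By symmetry it is exact up to degree seven. The total weights of the three pairs are
$$\frac{15-39d^2+36d^4}{24d^6}\approx0.3826,\qquad\frac{30d^2-9d^4-15}{60d^6}\approx0.0047,\qquad\frac{15-15d^2+4d^4}{360d^6}\approx0.0004.$$
All seven weights are thus positive, and the argument of i) gives $d_1(g)\ge8$.

For the converse, it suffices to find a monic polynomial of even degree at most eight that is nonnegative on the relevant lattice and has a negative mean. Subtracting the mean then makes it centered and positive on a uniform neighborhood of the lattice. For $\Sigma=1$, take $u^2(u^2-d^2)(u^2-4d^2)(u^2-9d^2)$, whose mean is $105-210d^2+147d^4-36d^6<-58$.

For $\Sigma=s<1$, take $\mu=d/2$ and $\prod_{i\in\{1,3,5\}}(u^2-i^2d^2/4)$. Its mean is
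$$15s^3-\tfrac{105}4d^2s^2+\tfrac{259}{16}d^4s-\tfrac{225}{64}d^6.$$
This cubic is increasing, since its derivative has a negative discriminant, and it is below $-4$ at $s=1$. ■

**Proof of Proposition 2 –** Let $\varphi$ be the standard Gaussian density and $N=N_1$. Slightly moving one of the $k$ Gauss–Hermite nodes gives points $z_1,\dots,z_k$ with positive interpolatory weights and $\sum_iz_i\varphi(z_i)\ne0$. For $\tau$ small and $|s|\le\tau$, the interpolatory weights $w_i(s)$ of the nodes $z_i+s$ remain bounded away from zero. The sum $\sum_i(z_i+s)\varphi(z_i+s)$ also keeps a constant sign.

Let $b\ge0$ be a nonzero smooth function supported in $[-\tau,\tau]$, and put $g(z)=1+\sum_ib(z-z_i)$. Let $O$ be the union of the disjoint intervals $[z_i-\tau,z_i+\tau]$.

i) When $\mathcal L=1$,
$$\mathbb E[X\mathbb I\{T>1\}]=B_0\int_{-\tau}^\tau\big(e^{-1/(1+b(s))}-e^{-1}\big)\sum_i(z_i+s)\varphi(z_i+s)\,ds.$$
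This is a fixed nonzero multiple of $B_0$. The corresponding sample mean has mean squared error at most $p/n$.

ii) Let $(P_l)$ be a basis of the centered polynomials of degree less than $k$. Choose bounded functions $\zeta_l$, supported in a fixed interval away from the nodes, with $\mathbb E[P_l(N)\zeta_{l'}(N)]=\mathbb I\{l=l'\}$. Define
$$c(z_i+s)=\frac{w_i(s)}{\varphi(z_i+s)}\quad(|s|\le\tau),\qquad c=1+\sum_l\mathbb E[P_l(N);N\in O]\,\zeta_l\quad\text{outside }O.$$
For small $\tau$, this function is bounded away from zero and infinity. Multiply it by a constant so that $c\le1/2$, and set $S(t\mid u)=c(u)e^{-ta(u)}$.

The contribution of $O$ to $\mathbb E[P_l(N)S(t\mid N)]$ vanishes because $\sum_iw_i(s)P_l(z_i+s)=0$. The contribution of its complement, where $a=1$, vanishes by construction. Finally, $\chi^2<\infty$ as in Lemma 5. Thus (6) holds with $\Sigma=1$, and Lemma 6 applies. ■
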